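# Optimal product-line design with independent part worths: An approximation scheme for lines of every size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The problem of constructing a share-maximizing line of $L$ products from the levels of $K$ attributes is considered for a known consumer population. The numbers of segments and of levels per attribute are fixed. Within a segment, part worths are independent across attributes and have tails no heavier than exponential. Status-quo utilities are arbitrary. For every fixed $\epsilon$, a randomized algorithm finds a line whose share is at most $\epsilon$ below the largest share that any line wins by a utility margin of $\epsilon\sigma$, where $\sigma$ measures the dispersion of utilities within segments. The margin can be dropped if the status-quo utility has an independent logit or probit error of order $\sigma$. The running time is polynomial in $K$, $L$ and the size of the mean part worths relative to $\sigma$. For large $L$, one line, built without reference to the competition, is within $O(\sigma\ln\ln L/\sqrt{\ln L})$ of each other line of its size for 99% of consumers. This rate is best possible up to the factor $\ln\ln L$. No such scheme exists for general correlated normal part worths unless NP $\subseteq$ BPP.

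**Keywords:** Computational complexity, approximation scheme, product line, conjoint analysis, marketing, rate distortion

## 1. Introduction

In conjoint analysis, a product is described by one level of each of $K$ attributes, and a consumer by a part worth for each level. The utility of a product is the sum of its part worths. The share-of-choices problem asks for $L$ products that maximize the fraction of consumers who prefer at least one of them to their status quo. With $J$ levels per attribute, enumeration must examine $J^{KL}$ lists of products.

Kohli and Krishnamurti (1989) proved the problem NP-hard for one product. They proposed shortest-path and dynamic-programming heuristics and showed that each can be arbitrarily bad. Yet both were nearly optimal in simulations with independently generated part worths. They left open the construction of product lines directly from attribute levels, as well as probabilistic choice and profit.

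Later work has supplied heuristics for lines (Kohli and Sukumar, 1990; Belloni et al., 2008) and exact methods without polynomial time bounds (Camm et al., 2006; Wang, Camm and Curry, 2009; Bertsimas and Mišić, 2019; Akçakuş and Mišić, 2021). When the candidate products are listed in advance (Green and Krieger, 1985), greedy selection secures $1-1/e$ of the optimal share (Cornuejols, Fisher and Nemhauser, 1977). When they are not, each greedy step is itself NP-hard. This leaves two questions:

(i) Does independence make the product-line problem tractable, even when the part worths have unequal distributions and the competition is arbitrary?

(ii) What does a near-optimal long line look like, and how does it depend on the competition?

We answer both for a known population with fixed numbers of segments and of levels per attribute. Within each segment, the part worths are assumed to be independent across attributes, with at most exponential tails.

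The answer to (i) is yes, in the following sense. Let $\sigma$ be the dispersion of utilities within segments, and let $\mathrm{OPT}(m)$ be the largest share that a line can win by a utility margin $m$. For every fixed $\epsilon>0$, we construct a line with

$$\text{share}\ \ge\ \mathrm{OPT}(\epsilon\sigma)-\epsilon . \tag{1}$$

The time is polynomial in $K$, $L$ and the size of the mean part worths relative to $\sigma$. The margin is small: with comparable attributes, $\sigma$ grows as $\sqrt K$ while the range of utilities grows as $K$. It can be dropped when the status-quo utility contains an independent logit or probit error of order $\sigma$. For fixed $L$, the method also approximates logit profit. We know of no earlier approximation scheme for share that admits lines of unrestricted size.

The answer to (ii) is that a long line need not depend on the competition at all. We draw its products at random from distributions computed one attribute at a time. Compared with any other line of the same size, it gives 99% of consumers a utility that is lower by at most $O(\sigma\ln\ln L/\sqrt{\ln L})$. The constant does not depend on $K$ or on the distributions.

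Our method for short lines has several antecedents. Kleinberg, Papadimitriou and Raghavan (2004) and Alon and Sudakov (1999) approximate total utility for a fixed number of products, with errors of order $\epsilon K$ per consumer. Li and Deshpande (2011) combine exponential sums with dynamic programming when the payoff depends only on a sum of independent weights. Here it also depends on the status quo, which may involve all the part worths. We handle this by a spectral reduction of dimension, an idea used by Diakonikolas et al. (2021) for one halfspace with real coefficients under a normal distribution. Bakshi et al. (2025) study a related maximization over product vectors.

Our method for long lines treats a line as a code for lossy compression. It uses the optimality conditions of rate-distortion theory (Blahut, 1972) and the competitive argument of Bell and Cover (1980). The closest results are the pointwise bounds and mixture codebooks of Kontoyiannis (2000) and Kontoyiannis and Zhang (2002), which concern variable-length codes at a fixed distortion. Kostina and Verdú (2012) treat codes of fixed size, with sharp expansions for identically distributed coordinates. We require a bound for a fixed size that is uniform over unequal coordinates and over all relations between $K$ and $L$.

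Section 2 states the model and shows that its main restrictions cannot simply be removed. Section 3 reduces the problem for short lines to a path problem. Section 4 describes two heuristics. Section 5 proves their guarantees and combines them to obtain (1).

## 2. Intractability of the product-line problem

Let each of the $K$ attributes have $J$ levels; an attribute with fewer is padded with copies of one level. A *profile* is a vector $p=(p_1,\dots,p_K)$ of levels. A *line* is a list $P=(p^1,\dots,p^L)$ of profiles, not necessarily distinct.

A random consumer $\omega$ has a segment $g\in\{1,\dots,G\}$, a part-worth vector $w_k=(w_k(1),\dots,w_k(J))$ for each attribute, and a status-quo utility $T$, possibly $+\infty$. Put

$$u(p)=\sum_k w_k(p_k),\qquad u(P)=\max_\ell u(p^\ell),$$

$$S(P;m)=\Pr[u(P)>T+m],\qquad \mathrm{OPT}(m)=\max_P S(P;m).$$

Thus $S(P;0)$ is the share of choices. Let $\mu_{gk}(j)$ be the mean of $w_k(j)$ in segment $g$, and let $R_k=\max_j|w_k(j)-\mu_{gk}(j)|$. We assume:

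**(A1)** Within each segment, the vectors $w_1,\dots,w_K$ are independent.

**(A2)** There are numbers $\sigma_k>0$ such that $E\exp(R_k/\sigma_k)\le2$ within each segment.

Define

$$\sigma^2=\sum_k\sigma_k^2,\qquad \Delta=1+\max_{g,k,j}|\mu_{gk}(j)|/\sigma .$$

For normal or uniform part worths, $\sigma_k$ can be taken to be the largest standard deviation among the levels of attribute $k$, times a constant depending on $J$. Expanding the exponential in (A2) gives

$$E R_k^{\,\nu}\le \nu!\,\sigma_k^\nu\qquad(\nu=1,2,\dots). \tag{2}$$

The levels of one attribute may be dependent. Nothing is assumed about $T$. It may be the utility of the best of any number of competing products, or any other function of the part worths and of further randomness. The simulation design of Kohli and Krishnamurti (1989) is a special case, since normalizing a consumer's part worths does not change her choices.

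An algorithm is given the $\sigma_k$, the segment sizes, and the mean and covariance matrix of each $w_k$ in each segment. It may call a *simulator* that returns an independent consumer from a requested segment. Time is counted in arithmetic operations and simulator calls. An *approximation scheme* is an algorithm that, for each fixed $\epsilon>0$, runs in time polynomial in $K$, $L$ and $\Delta$, and with probability at least $2/3$ returns a line with

$$S(P;0)\ge \mathrm{OPT}(\epsilon\sigma)-\epsilon. \tag{3}$$

**Theorem 1.** *Unless NP $\subseteq$ BPP, there is no approximation scheme that*

(i) *dispenses with (A1), even for one product, one segment and normal part worths;*

(ii) *has running time polynomial in $J$;*

(iii) *has running time polynomial in $G$; or*

(iv) *has running time polynomial in $1/\epsilon$.*

**Proof.** For some constant ratio below 1, it is NP-hard to approximate the maximum cut in graphs of maximum degree three (Alimonti and Kann, 2000). Take such a graph with $K$ vertices, none isolated, and $M$ edges. In Cases 1, 3 and 4 we set $L=1$ and $J=2$, so that a profile $p$ defines a cut. Let $C(p)$ be its size and $C^*$ the maximum size. Then $K/4\le M/2\le C^*\le3K/2$.

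*Case 1.* Attach an independent standard normal variable to each edge. Let $w_k(1)=0$, and let $w_k(2)$ be the signed sum of the variables on the edges at $k$, the two ends of an edge receiving opposite signs. Then $u(p)$ is normal with mean zero and variance $C(p)$. Take $T=\sqrt K$ and $\sigma_k=4$. With $\Phi$ the normal distribution function, (3) reads

$$\Phi\big(-\sqrt{K/C(p)}\big)\ge\Phi\big(-(1+4\epsilon)\sqrt{K/C^*}\big)-\epsilon .$$

Since $K/C^*$ lies between $2/3$ and $4$, this gives $C(p)\ge(1-O(\epsilon))C^*$.

*Case 2.* Take one attribute whose levels are the sets of a maximum-coverage instance. A consumer is a uniformly random element, with part worth 1 for the sets containing it and 0 for the others. Let $T=1/2$ and $\sigma=2$. For $\epsilon<1/4$ the margin has no effect, and the share is the fraction of elements covered. It is NP-hard to distinguish a full cover by $L$ sets from a maximum coverage of at most $2/3$ (Feige, 1998).

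*Case 3.* For each edge form two clauses: "some end has level 1" and "some end has level 2". A profile satisfies $M+C(p)$ clauses. As in the reduction of Kohli and Krishnamurti (1989), represent a clause by a consumer with part worth 1 for its two levels, 0 for all others, and $T=1/2$. Make these consumers $2M$ equal segments, and take $\sigma=1$. For $\epsilon<1/2$, (3) gives $C(p)\ge(1-4\epsilon)C^*$.

*Case 4.* In a single segment, let each $w_k$ independently equal $(1,0)$ or $(0,1)$ with probability $1/(2K)$ each, and $(0,0)$ otherwise. Put $T=1/2$ if the part worths are those of a consumer in Case 3, and $T=+\infty$ otherwise. Take $\sigma_k=2$. Each clause has probability $(2K)^{-2}(1-1/K)^{K-2}>1/(11K^2)$. Hence (3) with $\epsilon=1/(12K^2)$ yields a maximum cut. $\square$

From now on we assume (A1) and (A2), and scale utilities so that $\sigma=1$ in all proofs.

## 3. Graph representation and formulation

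In this section $J$, $G$ and $L$ are fixed. Form a directed graph with one layer per attribute. Layer $k$ has $J^L$ nodes, one for each list $(p_k^1,\dots,p_k^L)$, and consecutive layers are completely joined. Lines correspond to paths through the layers. We show that the value of a line is nearly determined by a fixed number of sums of node labels.

It costs nothing to allow a more general objective. Let the unit profit of profile $p$ be $y(p)=\sum_k y_k(p_k)$, where $|y_k(j)|\le\Delta$. A *payoff* is a function $H(\omega,z,y)\in[0,1]$ of the consumer and of vectors $z,y\in\mathbb R^L$. We assume that it can be evaluated, and that for a fixed $\lambda$,

$$|H(\omega,z,y)-H(\omega,z',y')|\le\lambda\big(\|z-z'\|_\infty+\|y-y'\|_\infty\big).$$

The problem is to maximize

$$V(P)=E\,H\big(\omega,\ (u(p^\ell)/\sigma)_\ell,\ (y(p^\ell))_\ell\big). \tag{4}$$

Examples are multinomial logit share and, for unit profits in $[0,1]$, multinomial logit profit, provided that the logit scale is at least a fixed multiple of $\sigma$. Repeated profiles then count as separate alternatives.

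Let $\eta>0$ be a constant to be chosen. Attribute $k$ is *heavy* if $\sigma_k>\eta$, and *light* otherwise. At most $\eta^{-2}$ attributes are heavy. Define $\xi(P)\in\mathbb R^L$ by

$$\xi_\ell(P)=\sum_{k\text{ light}}\big(w_k(p_k^\ell)-\mu_{gk}(p_k^\ell)\big).$$

Round every $\mu_{gk}(j)$ and $y_k(j)$ to the nearest multiple of $\epsilon/(\lambda K)$. The *outline* of a line consists of

(a) the levels of the heavy attributes in all its products, and

(b) for each product, the sums over light attributes of the rounded unit profits and of the rounded means in each segment.

Fix an outline. Let $h_\omega(z)$ be the payoff when each utility equals its heavy part, plus its rounded light mean, plus $z_\ell$, and the light unit profits are rounded. Every line with this outline satisfies

$$|V(P)-E\,h_\omega(\xi(P))|\le\epsilon .$$

By (2) and Chebyshev's inequality, $\xi(P)$ lies in $[-r,r]^L$ with probability at least $1-\epsilon$, where $r=\sqrt{2L/\epsilon}$. Substitute $s_\ell=(1+\sin(z_\ell/r))/2$. This maps $[-r,r]^L$ onto a box in $[0,1]^L$, with a Lipschitz inverse. Extend the transformed $h_\omega$ to $[0,1]^L$ by projection onto that box, and take its Bernstein polynomial. For a sufficiently large fixed degree, this polynomial is uniformly within $\epsilon$ of the function, and its values lie in $[0,1]$.

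As a function of $z$, it is a trigonometric polynomial $\sum_{\theta\in\Theta}\psi_\theta(\omega)e^{i\theta\cdot z}$. Because it is bounded by 1, we have $|\psi_\theta|\le1$. Each $\psi_\theta(\omega)$ is computed from a fixed number of values of $h_\omega$. The finite set $\Theta$ depends on $L$, $\lambda$ and $\epsilon$, but not on $\eta$. Therefore every line with the given outline satisfies

$$\Big|V(P)-\sum_{\theta\in\Theta}E\big[\psi_\theta(\omega)e^{i\theta\cdot\xi(P)}\big]\Big|\le3\epsilon. \tag{5}$$

The expectations in (5) do not factor over attributes, since $\psi_\theta$ depends on the whole consumer. The next lemma removes this difficulty. A *signature* is an integer vector obtained by summing node labels over the light layers of a path.

**Lemma 1.** *Fix $\tau\ge1$ and $\delta\in(0,1)$. There is an $\eta>0$ with the following property. Given a segment, a vector $\theta$ with $\|\theta\|_1\le\tau$, and a function $\psi(\omega)$ with $|\psi|\le1$ that can be evaluated, one can compute in polynomial time node labels having $O(1)$ coordinates, each of size $O(K)$. With probability at least $1-\delta$, any two lines with the same signature satisfy, in that segment,*

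$$\big|E[\psi e^{i\theta\cdot\xi(P)}]-E[\psi e^{i\theta\cdot\xi(P')}]\big|\le\delta .$$

**Proof.** Group the light attributes into $b\le\eta^{-2}+1$ blocks $B$, each with $\sigma_B^2=\sum_{k\in B}\sigma_k^2\le2\eta^2$. Let $Z_B$ be the contribution of block $B$ to $\theta\cdot\xi(P)$, and let $v_B$ be its variance. The $Z_B$ are independent with mean zero. By (2),

$$v_B\le2\tau^2\sigma_B^2,\qquad EZ_B^4\le36\tau^4\sigma_B^4,$$

so $E|Z_B|^3=O(\sigma_B^3)$.

*Step 1: Replacing each block by a linear factor.* Put $Y_B=1-v_B/2+iZ_B$. Taylor's formula gives

$$Ee^{-iZ_B}=1-v_B/2+O(\sigma_B^3),\qquad E[iZ_Be^{-iZ_B}]=v_B+O(\sigma_B^3).$$

Thus $E[e^{-iZ_B}Y_B]=1+O(\sigma_B^3)$. Also $E|Y_B|^2=1+v_B^2/4$. Since $\sum_B\sigma_B^3\le\sqrt2\,\eta$,

$$E\Big|\prod_Be^{iZ_B}-\prod_BY_B\Big|^2=1+\prod_BE|Y_B|^2-2\,\mathrm{Re}\prod_BE[e^{-iZ_B}Y_B]=O(\eta).$$

The constant depends only on $\tau$. Choose $\eta$ so that this is at most $(\delta/4)^2$ and every $v_B\le1$. Replacing $e^{i\theta\cdot\xi(P)}$ by $\prod_BY_B$ then changes the expectation in the lemma by at most $\delta/4$.

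*Step 2: A tensor of bounded norm.* Let $\phi_B$ be the random vector whose first entry is 1 and whose other entries are

$$\frac{w_k(j)-\mu_{gk}(j)}{\sigma_k\sqrt{2J}}\qquad(k\in B,\ 1\le j\le J).$$

Its second-moment matrix is block diagonal, and each diagonal block has trace at most 1. Its eigenvalues are therefore at most 1. By independence, the same holds for $\phi=\bigotimes_B\phi_B$. The Cauchy–Schwarz inequality now shows that the tensor $A=E[\psi\phi]$ has Euclidean norm at most 1.

Put $\Gamma=e^{J\tau^2}$ and $\gamma=\delta/(12b\Gamma^2)$. The tensor has at most $(KJ+1)^b$ entries, and each entry of $\psi\phi$ has second moment at most 1. By Markov's inequality, the average $\hat A$ over $\lceil(KJ+1)^b/(\delta\gamma^2)\rceil$ consumers satisfies $\|\hat A-A\|\le\gamma$ with probability at least $1-\delta$. Assume that it does.

Write $Y_B=x_B\cdot\phi_B$. The first entry of $x_B$ is $1-v_B/2$, and entry $(k,j)$ is $i\sigma_k\sqrt{2J}\sum_{\ell:\,p_k^\ell=j}\theta_\ell$. Hence $\|x_B\|^2\le1+2J\tau^2\sigma_B^2$. Any product of these norms over distinct blocks, even for different lines, is at most $\Gamma$. Regarding $A$ as a multilinear form, we have

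$$E\Big[\psi\prod_BY_B\Big]=A(x_1,\dots,x_b).$$

*Step 3: The labels.* Arrange $\hat A$ as a matrix $\hat A_B$ whose columns are indexed by the entries of $\phi_B$. The squares of its singular values sum to at most 4. Retain its leading $\lceil4/\gamma^2\rceil$ right singular vectors, or all of them if there are fewer. The remaining singular values are at most $\gamma$.

Variances add over attributes. Hence $x_B-(1,0,\dots,0)$ is a sum over $k\in B$ of vectors of norm $O(1)$, each depending only on the node chosen in layer $k$. Label that node with the real and imaginary parts of the inner products of its vector with the retained singular vectors, rounded to integer multiples of $\gamma/(2K)$. Use separate coordinates for different blocks.

Suppose that $P$ and $P'$ have the same signature. Then $x_B-x_B'$ has inner product at most $\gamma$ in modulus with each retained singular vector. Splitting it into retained and remaining directions gives

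$$\|\hat A_B(x_B-x_B')\|\le2\gamma+2\gamma\Gamma\le4\gamma\Gamma .$$

Change the blocks one at a time, and account for the error in $\hat A$ at both ends. This gives

$$|A(x_1,\dots,x_b)-A(x_1',\dots,x_b')|\le4b\gamma\Gamma^2+2\gamma\Gamma\le\delta/2 .$$

Step 1, applied to both lines, completes the proof. $\square$

## 4. Heuristics

The first heuristic is for short lines and the second for long lines. Their running times are derived in the Appendix.

### The dynamic-programming heuristic

Let $\tau$ bound the norms $\|\theta\|_1$ on $\Theta$, let $\delta=\epsilon/(G|\Theta|)$, and take $\eta$ from Lemma 1. The first two steps are carried out for every possible outline.

*Initialization.* Fix the heavy attributes at the levels in the outline. For each segment and each $\theta\in\Theta$, compute the labels of Lemma 1 with $\psi=\psi_\theta$. Append the rounded means and unit profits to the labels.

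*Recursion.* Visit the light layers in order. Extend every retained partial path by every node of the next layer. Keep one partial path for each value of the sum of its labels.

*Termination.* Collect the complete lines obtained from all outlines. On a fresh sample, estimate all their values to within $\epsilon$, with failure probability at most $\epsilon$. Return the line with the highest estimate.

### The sampling heuristic

Like the shortest-path heuristic of Kohli and Krishnamurti (1989), this heuristic aggregates over consumers one attribute at a time. Its output for an attribute, however, is a distribution over the levels.

Fix a segment, an attribute $k$ and an *intensity* $\beta>0$. For a distribution $q$ on the levels, put

$$\rho(j)=\frac{e^{\beta w_k(j)}}{\sum_{j'}q(j')e^{\beta w_k(j')}} . \tag{6}$$

Call $q$ *balanced* if $q(j)>0$ and $E\rho(j)\le1+1/K$ for every $j$.

**Lemma 2.** *For fixed $J$, a balanced distribution can be found, with failure probability $\zeta$, in time polynomial in $K$ and $\ln(1/\zeta)$.*

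**Proof.** Let $q^*$ maximize the continuous function $E\ln\sum_jq(j)e^{\beta w_k(j)}$, and let $\rho^*$ be its ratios (6). Moving a mass $s\le1/2$ towards level $j$ cannot increase the function, so

$$E\big[s^{-1}\ln(1+s(\rho^*(j)-1))\big]\le0 .$$

The integrand is at least $-2\ln2$. Letting $s\to0$, Fatou's lemma gives $E\rho^*(j)\le1$.

Consider the distributions whose entries are positive multiples of $1/(4JK)$. One of them satisfies $q\ge(1-1/(4K))q^*$, and for it $E\rho(j)\le1+1/(3K)$. There are at most $(4JK)^J$ such distributions, and for each of them $0\le\rho(j)\le4JK$. By Hoeffding's inequality, a sample of polynomial size estimates all the $E\rho(j)$ to within $1/(3K)$. Return a distribution whose estimates are all at most $1+2/(3K)$. $\square$

Put

$$n=\ln L,\qquad D=\max(2J,e^{24}),\qquad a_0=\lfloor n/(130\ln D)\rfloor,\qquad a_1=\lceil n^3\rceil .$$

A *setting* assigns an intensity to each attribute.

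*Initialization.* For each segment, each attribute and each integer $a$ with $a_0\le a\le a_1$, find a balanced distribution at intensity $\sqrt a$. Allow a total failure probability of $1/10$. The first setting gives every attribute intensity $\sqrt{a_0}$.

*Recursion.* For $a=a_0,\dots,a_1-1$, divide the attributes into consecutive blocks. Start each block with one attribute, and extend it as long as its sum of $\sigma_k^2$ is at most $1/(16(a+1))$. Raise the intensities from $\sqrt a$ to $\sqrt{a+1}$ one block at a time, recording a new setting after each block.

*Termination.* Generate $L$ profiles independently. For each, choose a segment and a setting uniformly at random. Then draw the level of each attribute independently from its balanced distribution for that segment and setting.

Any two consecutive blocks have a total exceeding $1/(16(a+1))$. There are therefore at most $32(a+1)+1\le65a$ blocks for each $a$. For large $L$, the number $N$ of settings is at most $n^7$, whatever the value of $K$.

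## 5. Performance evaluation

### Short lines

**Theorem 2.** *Assume (A1) and (A2), and fix $J$, $G$, $L$, $\lambda$ and $\epsilon\in(0,1)$. In time polynomial in $K$ and $\Delta$, the dynamic-programming heuristic, run with accuracy $\epsilon/9$, returns with probability at least $2/3$ a line whose value (4) is within $\epsilon$ of the maximum.*

**Proof.** First run the heuristic with accuracy $\epsilon$. Let $P^*$ be optimal, and consider the run for its outline. All $G|\Theta|$ applications of Lemma 1 succeed with probability at least $1-\epsilon$.

By induction over the layers, the recursion retains a path for every attainable sum of labels. It therefore produces a line $P$ with the same outline and signatures as $P^*$. By (5) and Lemma 1,

$$V(P)\ge V(P^*)-6\epsilon-|\Theta|\delta\ge V(P^*)-7\epsilon .$$

The final selection loses at most $2\epsilon$ more, and the total failure probability is at most $2\epsilon$. Now replace $\epsilon$ by $\epsilon/9$. $\square$

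### Long lines

Let $q$ be balanced. Given a consumer, draw a *matched level* $X$ that equals $j$ with probability $q(j)\rho(j)$. These probabilities sum to 1 by (6).

**Lemma 3.** *A matched level satisfies $E[1/\rho(X)\mid w_k]=1$ and $E\rho(X)\le2J$. If $\beta\sigma_k\le1/4$, then also*

$$E\rho(X)\le\exp(2/K+352\beta^2\sigma_k^2).$$

**Proof.** The first identity is $\sum_jq(j)=1$. Next, $E\rho(X)=\sum_jq(j)E\rho(j)^2$. Since $q(j)\rho(j)\le1$, this is at most $\sum_jE\rho(j)\le2J$.

Let $\rho_0(j)$ be the value of (6) at the mean part worths. Then $|\ln\rho(j)-\ln\rho_0(j)|\le2\beta R_k$. Suppose that $\beta\sigma_k\le1/4$. By Jensen's inequality and (2),

$$2\ge E\rho(j)\ge\rho_0(j)e^{-1/2},$$

so $\rho_0(j)^2<11$. By convexity, $e^{2\beta R_k}-1\le4\beta\sigma_k\,e^{R_k/(2\sigma_k)}$. Hence (A2) gives

$$\operatorname{Var}\rho(j)\le\rho_0(j)^2E(e^{2\beta R_k}-1)^2\le352\beta^2\sigma_k^2 .$$

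Adding $(E\rho(j))^2\le(1+1/K)^2$ and averaging over $q$ proves the last claim. $\square$

**Theorem 3.** *Assume (A1) and (A2). There is a constant $c$, depending only on $J$, with the following property. Let $L\ge3$ and $0<\delta\le1/2$, and suppose that $t_0=\ln(G\ln L/\delta)$ is at most $(\ln L)/c$. With probability at least $2/3$, the sampling heuristic returns a line $P$ of $L$ profiles such that every line $P'$ of at most $L/\delta$ profiles satisfies*

$$\Pr\Big[u(P')-u(P)>\frac{c\,\sigma\,t_0}{\sqrt{\ln L}}\Big]\le\delta. \tag{7}$$

*The heuristic does not use $T$. For fixed $J$, its running time is $O(KL)$ plus a polynomial in $K$, $G$ and $\ln L$.*

The proof assigns each profile a score, which is essentially a multiple of its utility plus a constant. A rival line rarely contains a profile whose score is much above $\ln L$. The sampled line, for most consumers and at a setting that depends on the consumer, contains one that is about as good as a profile with a score just below $\ln L$.

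**Proof.** Assume that all the computed distributions are balanced. Define $t$ by

$$e^t=40(D+5)Gn^7/\delta^2 .$$

Then $1\le t=O(t_0)$, with a constant depending only on $J$. For $c$ large, the hypothesis therefore ensures that $t\le n/4$, $a_0\ge n/(260\ln D)$ and $N\le n^7$.

Fix a segment. At setting $s$, let $Q_s$ be the product of the balanced distributions, and let $\rho_{sk}$ be the ratios (6) for attribute $k$. Every intensity at this setting is $\sqrt a$ or $\sqrt{a+1}$ for some $a\ge a_0$. Define the *score* of a profile by

$$f_s(p)=\sum_k\ln\rho_{sk}(p_k).$$

Let $f_s'(p)$ be the same sum over only the attributes with intensity $\sqrt a$.

*Step 1: A bound for every rival line.* Call $p$ *ordinary* for a consumer if $f_s(p)\le n+t$ and $f'_s(p)\le n+t$ for all $s$. Let $U$ be the highest utility of an ordinary profile, or $-\infty$ if there is none.

For fixed $p$, balance and independence show that $Ee^{f_s(p)}$ and $Ee^{f_s'(p)}$ are at most $(1+1/K)^K\le e$. Markov's inequality and a union bound give, for every line $P'$ of at most $L/\delta$ profiles,

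$$\Pr[u(P')>U]\le2N(L/\delta)e^{1-n-t}\le\delta/2. \tag{8}$$

The variable $U$ does not depend on $P'$. It remains to compare $u(P)$ with $U$.

*Step 2: A sequence of matched profiles.* Given the consumer, draw a matched level independently for every attribute and every intensity. Let $X^s$ be the profile formed by the matched levels at setting $s$. Given the consumer,

$$\Pr[X^s=p\mid\omega]=Q_s(p)e^{f_s(p)}. \tag{9}$$

Averaged over consumers in the segment, the variables belonging to different attributes are independent.

The *matched score* of a set of attributes is the sum of $\ln\rho$ at their matched levels. By Lemma 3, any such score $f$ has $Ee^{-f}=1$. For a block of the recursion, at either of its two intensities, we also have $Ee^f\le D$. Indeed, the bound is $2J$ for a single attribute and $\exp(2+352/16)=e^{24}$ for a larger block.

By Markov's inequality, the following statements hold together with probability at least $1-(D+4)Ne^{-t}$.

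(a) For all $s$, both $f_s(X^s)$ and $f_s'(X^s)$ are at least $-t$.

(b) Whenever a block is raised, its old matched score is at least $-t$ and its new matched score is at most $t$. Thus $f_{s+1}(X^{s+1})\le f_s(X^s)+2t$.

(c) $f_1(X^1)\le n-t$.

For (c), we used $Ee^{f_1(X^1)}\le D^{65a_0}\le e^{n/2}$ and $t\le n/4$.

*Step 3: One matched profile is nearly as good as every ordinary profile.* Suppose that (a)–(c) hold. Let $s$ be the last setting with $f_s(X^s)\le n-t$, and let $p$ be ordinary. By (6), the difference between two part worths of an attribute equals the difference of their $\ln\rho$, divided by the intensity. Hence

$$u(p)-u(X^s)=\frac{f_s(p)-f_s(X^s)}{\sqrt{a+1}}+\Big(\frac1{\sqrt a}-\frac1{\sqrt{a+1}}\Big)\big(f_s'(p)-f_s'(X^s)\big).$$

If $s<N$, then (b) gives $f_s(X^s)>n-3t$. Together with (a), this yields

$$u(p)-u(X^s)\le\frac{4t}{\sqrt a}+\frac{n+2t}{2a^{3/2}} .$$

If $s=N$, all intensities equal $\sqrt{a_1}$, and (a) gives $u(p)-u(X^s)\le(n+2t)/\sqrt{a_1}$. In either case the bound is at most $c_1t/\sqrt n$, where $c_1$ depends only on $J$. Thus, for at least one $s$, the profile $X^s$ belongs to

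$$W_s=\{p:\ f_s(p)\le n-t,\ \ u(p)\ge U-c_1t/\sqrt n\}.$$

The sets $W_s$ depend on the consumer only.

*Step 4: The sampled line meets one of these sets.* By Markov's inequality, (a)–(c) have conditional probability at least $1/2$ for all but a fraction $2(D+4)Ne^{-t}$ of the consumers. For such a consumer, (9) gives

$$\frac12\le\sum_s\sum_{p\in W_s}Q_s(p)e^{f_s(p)}\le Le^{-t}\sum_sQ_s(W_s).$$

Each sampled profile therefore lies in $\bigcup_sW_s$ with probability at least $e^t/(2GNL)$. The probability that all $L$ profiles miss is at most

$$\exp\big(-e^t/(2GN)\big)\le2GNe^{-t}.$$

The same argument applies in every segment. Over the random line and a random consumer, we obtain

$$\Pr[u(P)<U-c_1t/\sqrt n]\le(2D+10)GNe^{-t}\le\delta/20 .$$

With probability at least $9/10$ over the line, the fraction of consumers for whom this event occurs is at most $\delta/2$. Combining this with (8) proves (7) for all $P'$ simultaneously. The initialization fails with probability at most $1/10$. $\square$

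For fixed $G$ and fixed $\delta<1/3$, the next theorem shows that no method can improve the rate in (7) by more than the factor $\ln\ln L$.

**Theorem 4.** *Let $G=1$, $J=2$ and $w_k=(z_k,-z_k)$, where the $z_k$ are independent standard normal variables and $\sigma=2\sqrt K$. Fix $L\ge2$. If $K$ is sufficiently large, then for every line $P$ there is a line $P'$ of the same size with*

$$\Pr\Big[u(P')-u(P)>\frac{\sigma}{16(\sqrt{2\ln L}+2)}\Big]\ge\frac13 .$$

**Proof.** Represent profiles by sign vectors. Obtain $P'$ by multiplying every profile of $P$, coordinate by coordinate, by one common sign vector. This preserves the correlations within the line. For a random sign vector, the $L^2$ correlations between utilities in $P$ and utilities in $P'$ have an expected sum of squares equal to $L^2/K$. Choose a sign vector that does no worse.

Suppose that the claim fails for a sequence of lines with $K\to\infty$. Pass to a subsequence on which their correlation matrices converge. Then $u(P)/\sqrt K$ and $u(P')/\sqrt K$ converge jointly in distribution to independent copies of the maximum of $L$ jointly normal variables with mean 0 and variance 1.

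Nazarov's inequality states that such a maximum has density at most $d=\sqrt{2\ln L}+2$ (Chernozhukov, Chetverikov and Kato, 2017). The two copies are therefore within $1/(8d)$ of each other with probability at most $1/4$. By symmetry, the second exceeds the first by more than $1/(8d)$ with probability at least $3/8$. This contradicts the choice of the sequence. $\square$

### Lines of every size

**Theorem 5.** *Under (A1) and (A2), with $J$ and $G$ fixed, the product-line problem has an approximation scheme. That is, for every fixed $\epsilon>0$ and for arbitrary status-quo utilities, a line satisfying*

$$S(P;0)\ge\mathrm{OPT}(\epsilon\sigma)-\epsilon$$

*can be found with probability at least $2/3$ in time polynomial in $K$, $L$ and $\Delta$.*

**Proof.** We may assume $\epsilon\le1/2$. Choose $L_0=L_0(J,G,\epsilon)$ so that, for $L>L_0$, Theorem 3 applies with $\delta=\epsilon$ and $ct_0/\sqrt{\ln L}\le\epsilon$.

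*Case 1.* $L>L_0$. Use the sampling heuristic, and let $P'$ attain $\mathrm{OPT}(\epsilon\sigma)$. A consumer with $u(P')>T+\epsilon\sigma$ and $u(P)\ge u(P')-\epsilon\sigma$ chooses from $P$. By (7), the second condition fails for at most a fraction $\epsilon$ of the consumers.

*Case 2.* $L\le L_0$. Use Theorem 2 with the payoff

$$H=\min\Big\{1,\ \max\Big\{0,\ \frac{\max_\ell z_\ell-T/\sigma}{\epsilon}\Big\}\Big\},$$

for which $\lambda=1/\epsilon$. Every line satisfies $S(P;\epsilon\sigma)\le V(P)\le S(P;0)$, and the result follows. $\square$

**Corollary.** *Under the assumptions of Theorem 5, the following hold.*

(i) *Suppose that $T$ includes an additive error that is independent of everything else and has density at most $\kappa/\sigma$. Then $S(P;0)\ge\mathrm{OPT}(0)-(1+\kappa)\epsilon$.*

(ii) *Suppose that $I\ge(KL\ln J+5)/\epsilon^2$ consumers are drawn independently from the population. With probability at least $3/5$, the guarantee also holds for shares measured on this sample, with share error $3\epsilon$.*

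(iii) *The scheme extends to part worths $w_k(j)+\sum_{h=1}^Fz_h\,l_{hk}(j)$ with a fixed number $F$ of independent standard normal factors $z_h$. Here the factors are independent of $(g,w)$ and are reported by the simulator, the loadings are known and bounded by $\Delta\sigma$, and $\sigma$ is taken large enough that $|\sum_kl_{hk}(p_k)|\le\sigma$ for all $h$ and $p$.*

**Proof.** For (i), condition on everything except the error. Every line then satisfies $S(P;0)-S(P;\epsilon\sigma)\le\kappa\epsilon$.

For (ii), apply Hoeffding's inequality to all $J^{KL}$ lines and both margins. All sample shares are within $\epsilon$ of the population shares, except with probability below $1/15$.

For (iii), round the factors to a fixed finite grid, so that their total rounding error is at most $\epsilon$ except with probability $\epsilon$. The pairs consisting of $g$ and a grid point form a fixed number of segments. These satisfy (A1) and (A2), and can be sampled by rejection. For all but a fraction $\epsilon$ of consumers, rounding changes every utility by at most $\epsilon\sigma$. Apply Theorem 5 to the rounded population with status-quo utility $T+\epsilon\sigma$. In the original population, the resulting line has share at least $\mathrm{OPT}(3\epsilon\sigma)-3\epsilon$. $\square$

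## 6. Conclusion

When part worths satisfy (A1) and (A2), and the numbers of segments and levels are fixed, product lines of every size can be constructed from attribute levels with the guarantee (3). The competition may be arbitrary. Short lines are found by a dynamic program whose states summarize the competition in a fixed number of coordinates. Long lines can be drawn at random without knowing the competition. Unless NP $\subseteq$ BPP, the guarantee is unattainable for general correlated normal part worths.

The results concern computational complexity. The degree of the polynomial in Theorem 5 grows very rapidly as $\epsilon$ decreases, the constant in Theorem 3 is large, and no computational tests are reported. The share error is additive, and a margin remains when choice has no error term. Profit is treated only for lines of fixed size and Lipschitz choice rules such as the logit.

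It would be useful to obtain a running time whose degree does not depend on $\epsilon$, and to treat profit for long lines. Interactions between attributes and restrictions on feasible profiles also remain open.

## Appendix. Computational complexity of the heuristics

### Dynamic-programming heuristic

Here $J$, $G$, $L$, $\lambda$ and $\epsilon$ are fixed, and so are $\Theta$, $\eta$ and the number of label coordinates. Each rounded sum in an outline takes $O(K^2\Delta)$ values. The heavy levels can be chosen in at most $J^{L/\eta^2}$ ways. There are therefore $O((K^2\Delta)^{(G+1)L})$ outlines.

For each outline, the labels are obtained from a fixed number of tensors and singular value decompositions of polynomial size. Each signature coordinate takes $O(K^2)$ values, so every layer has polynomially many states. Each state is extended in $J^L$ ways. By Hoeffding's inequality, the final comparison needs a sample whose size is logarithmic in the number of lines compared. The total time is polynomial in $K$ and $\Delta$.

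### Sampling heuristic

The initialization applies Lemma 2 at most $GKa_1=O(GK\ln^3L)$ times. The recursion records at most $\ln^7L$ settings, each in time $O(K)$. Each of the $L$ profiles is then drawn in time $O(K)$. For fixed $J$, the total is $O(KL)$ plus a polynomial in $K$, $G$ and $\ln L$. It does not depend on $\Delta$ or $\epsilon$.
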